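\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\def\R{{\bf R}}
\def\E{{\bf E}}
\def\P{{\bf P}}
\def\F{{\cal F}}
\def\M{{\cal M}}
\def\G{{\cal G}}
\def\V{{\cal V}}
\def\Q{{\cal Q}}
\def\O{{\cal O}}
\def\DD{{\cal D}}
\def\RR{{\cal R}}
\def\K{{\mathbb K}}
\def\FF{{\mathbb F}}
\def\w{\widehat}
\def\ww{\widetilde}
\def\p{\partial}
\def\hG{\widehat\Gamma}

\title{The exact number of mutual funds for strictly incomplete analytic diffusion markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider expected utility of discounted terminal wealth in a diffusion factor model. The coefficients are time independent, analytic, and bounded with all derivatives; the market price of risk is bounded away from zero; and the non-hedgeable noise of the factors is uniformly non-degenerate. For these markets, we find all families of mutual funds that are sufficient for every risk averse investor. The smallest number of funds is the rank of a matrix obtained by differentiation from the value function of the logarithmic investor. This gives a necessary and sufficient condition for the classical Mutual Fund Theorem and a converse to Merton's theorem on hedging funds. In an example, all investors with power utility hold the same fund, while serving all investors takes as many funds as there are stocks.
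\end{abstract}

\section{Introduction}
We consider a continuous time market with a bank account and $n$ stocks whose market price of risk is a function of $m$ diffusion factors. The factors are correlated with the stocks but cannot be hedged perfectly. Investors differ in their utility functions, and we ask which portfolios have to be offered so that none of them loses by trading only these portfolios and the bank account.

The Mutual Fund Theorem is the statement that one risky portfolio is enough. For a single period, Cass and Stiglitz (1970) described the preferences that lead to fund separation, and Ross (1978) described the distributions of returns. In continuous time, one fund is enough if the coefficients are non-random (Merton (1971), Khanna and Kulldorff (1999)). The same is true if they are independent of the noise of the stocks (Dokuchaev (2014)), or if the integral of the squared market price of risk is non-random (Dokuchaev and Haussmann (2001)). Nielsen and Vassalou (2006) showed that only changes of the instantaneous capital market line call for hedging, and Armstrong (2018) derived fund theorems from symmetries of the market. These continuous time results are sufficient conditions.

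The closest necessary condition is due to Schachermayer {\em et al} (2009). They assume weak completeness, meaning that all bounded European options on the log-optimal portfolio are replicable. Under this assumption, they prove that the Mutual Fund Theorem holds if and only if one fund replicates these options. Weak completeness fails when the Sharpe ratio carries non-hedgeable risk, which is the usual situation in an incomplete factor model. To our knowledge, no necessary and sufficient condition has been found for this case.

When one fund is not enough, Merton (1973) adds a hedging fund for each factor. Dokuchaev (2011) proved, without regularity assumptions on the value function, that $\min(m+1,n)$ funds give the optimal value; only the factors correlated with the stocks need to be counted. He suggested viewing the number of funds as a dimension of the market. His theorem bounds this dimension from above. It leaves open which factors really have to be hedged, a question raised from the empirical side by Fama (1998).

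In this paper, we determine the dimension, and the funds, under conditions (A1)--(A2) below. These require bounded, analytic, time independent coefficients, a Sharpe ratio bounded away from zero, and non-degenerate non-hedgeable noise. Time is measured by the accumulated squared Sharpe ratio. We start from the expected amount of this time that remains, and repeatedly adjoin the drifts, risk premia, and hedgeable and non-hedgeable covariances of the processes already obtained. Theorem \ref{ThM} says that a family of funds is sufficient if and only if it spans the log-optimal portfolio and the hedges of all these processes. The horizon is fixed, there is no consumption, and the utilities do not depend on the factors.

The main difficulty is necessity. A utility is a function of one variable, and it has to detect a structure in $m$ variables. We perturb the logarithmic utility by rapidly oscillating terms. Because the market is incomplete, the dual Bellman equation is nonlinear, and the interactions of these terms behave like utilities that do depend on the factors. We separate the interactions by their poles as functions of the frequencies.

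Several ingredients are borrowed. The dual equation goes back to He and Pearson (1991), and expansions around the logarithmic investor were used by Kogan and Uppal (2001). Nonlinear interactions are used to recover coefficients in inverse problems (Kurylev {\em et al} (2018)). Our criterion resembles the observability rank condition of Hermann and Krener (1977), and sufficiency is obtained by conditioning, as in Ross (1978).

\section{Model setting}
Let $w$ and $\w w$ be independent standard Wiener processes in $\R^n$ and $\R^N$ on a probability space $(\Omega,\F,\P)$, and let $\F_t$ be their augmented filtration. The bank account is the numeraire. The discounted stock prices and the factors satisfy
\begin{align*}
d\ww S_i(t)&=\ww S_i(t)\sum_{j=1}^n\sigma_{ij}(t)\bigl(\theta_j(\eta(t))dt+dw_j(t)\bigr),\qquad i=1,\dots,n,\\
d\eta(t)&=f(\eta(t))dt+\beta(\eta(t))dw(t)+\w\beta(\eta(t))d\w w(t).
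\end{align*}
Here $\eta(0)\in\R^m$ is given, $m\ge1$, and $\sigma(t)$ is progressively measurable, bounded, and has a bounded inverse. The vector $\theta$ is the market price of risk, and we set $\kappa=|\theta|^2$. We assume the following throughout.
\begin{itemize}
\item[(A1)] The functions $\theta,f,\beta,\w\beta$ are real analytic on $\R^m$, and each of their derivatives of order $0,1,2,\dots$ is bounded.
\item[(A2)] There is $c>0$ such that $\kappa\ge c$ and $\w\beta\w\beta^\top\ge cI_m$.
\end{itemize}
The last inequality is what we mean by strict incompleteness.

\subsubsection*{Wealth and strategies}
Fix $T>0$ and $X_0>0$. Let $\P_*$ be the minimal martingale measure, under which $w_*=w+\int\theta\,dt$ and $\w w$ are independent Wiener processes. If $\pi_i(t)$ is the discounted amount held in the $i$th stock, then the discounted wealth is
\[
\ww X(t,\pi)=X_0+\int_0^t\pi(r)^\top\sigma(r)dw_*(r).
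\]
The class $\Sigma$ of admissible strategies consists of the progressively measurable $\pi$ with $\E_*\int_0^T|\pi|^2dt<\infty$ and $\ww X(\cdot,\pi)\ge0$. For processes, ``a.e.'' refers to $dt\times\P$.

\section{The main result}
Let ${\cal U}$ be the set of concave non-decreasing functions $U:(0,\infty)\to\R$, with $U(0)=U(0+)$.

\begin{definition}
Funds are progressively measurable processes $\M_1,\dots,\M_k$ in $\R^n$. Let $\Sigma_\M$ be the set of $\pi\in\Sigma$ such that $\pi(t)\in{\rm span}\{\M_1(t),\dots,\M_k(t)\}$ a.e. The funds are sufficient for $U$ if
\[
\sup_{\pi\in\Sigma_\M}\E U(\ww X(T,\pi))=\sup_{\pi\in\Sigma}\E U(\ww X(T,\pi)).
\]
The dimension $\mu$ of the market is the smallest $k$ such that some $k$ funds are sufficient for all $U\in{\cal U}$.
\end{definition}

Let $A$ be the generator of $\eta$, let $\nabla$ be the gradient in $y$, and set
\[
s(t,y)=\E\Bigl\{\int_t^T\kappa(\eta(r))dr\Bigm|\eta(t)=y\Bigr\}.
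\]
The value function of the logarithmic investor is $\log x+s/2$. For functions of $(t,y)$, define
\begin{align*}
Lg&=\kappa^{-1}(\p_tg+Ag),&\Gamma(g_1,g_2)&=\kappa^{-1}\nabla g_1^\top\beta\beta^\top\nabla g_2,\\
Dg&=\kappa^{-1}\theta^\top\beta^\top\nabla g,&\hG(g_1,g_2)&=\kappa^{-1}\nabla g_1^\top\w\beta\w\beta^\top\nabla g_2.
\end{align*}
Define finite sets of functions by $\G_0=\{s\}$ and
\[
\G_{j+1}=\G_j\cup\{Lg_1,\ Dg_1,\ \Gamma(g_1,g_2),\ \hG(g_1,g_2):\ g_1,g_2\in\G_j\}.
\]
Let $\G=\cup_j\G_j$, and let
\[
H(t,y)={\rm span}\bigl\{\theta(y),\ \beta(y)^\top\nabla g(t,y):\ g\in\G_m\bigr\}\subset\R^n .
\]

\begin{theorem}\label{ThM}
Assume (A1)--(A2), and let $\delta>0$. For any funds $\M_1,\dots,\M_k$, the following are equivalent.
\begin{itemize}
\item[(i)] The funds are sufficient for all $U\in{\cal U}$.
\item[(ii)] They are sufficient for all smooth $U\in{\cal U}$ with $U'>0$ and $|xU''(x)/U'(x)+1|\le\delta$ for all $x$.
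\item[(iii)] $H(t,\eta(t))\subset{\rm span}\{\sigma(t)^\top\M_1(t),\dots,\sigma(t)^\top\M_k(t)\}$ a.e.
\item[(iv)] For every $\pi\in\Sigma$ there is $\bar\pi\in\Sigma_\M$ with $\ww X(T,\bar\pi)=\E\{\ww X(T,\pi)\,|\,\ww X(T,\bar\pi)\}$.
\end{itemize}
Moreover, $\mu=\max_{t,y}\dim H(t,y)$. This maximum is attained for a.e. $(t,y)$ and does not depend on $T$, $X_0$, or $\eta(0)$. There are $g_1,\dots,g_{\mu-1}\in\G_m$ such that the $\mu$ funds
\[
(\sigma^\top)^{-1}\theta,\qquad(\sigma^\top)^{-1}\beta^\top\nabla g_j,\quad j=1,\dots,\mu-1,
\]
evaluated at $(t,\eta(t))$, satisfy (i)--(iv).
\end{theorem}

\section{The implications of Theorem \ref{ThM}}
The functions $Lg$ and $Dg$ are the drift and the risk premium of $g(t,\eta(t))$ per unit of the clock $\int\kappa\,dt$. Similarly, $\Gamma$ and $\hG$ give the hedgeable and the non-hedgeable covariances. Thus investors as a group hedge their remaining investment opportunities $s$, the volatility of $s$, the drift of that volatility, and so on, and they need nothing else. By (ii), investors with relative risk aversion arbitrarily close to one already need all these funds.

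\begin{corollary}\label{C1}
Under (A1)--(A2), the classical Mutual Fund Theorem holds, i.e., $\mu=1$, if and only if $\beta^\top\nabla g=(Dg)\theta$ for all $g\in\G_m$.
\end{corollary}

This includes the known cases where $\beta=0$ or $\kappa$ is constant. The criterion does not involve a nonlinear Bellman equation. By Lemma \ref{LQ} below, one may even replace $s$ by the formal series $\sum_{j\ge0}(T-t)^{j+1}A^j\kappa/(j+1)!$ when computing $\mu$.

The next statement is a converse to the theorems of Merton (1973) and Dokuchaev (2011). Let $\gamma=\kappa^{-3}|\w\beta^\top\nabla\kappa|^2$.

\begin{corollary}\label{C2}
Assume (A1)--(A2), and let the vectors $\nabla g(T,y)$, $g\in\G$, span $\R^m$ for some $y$. Then $H$ is spanned a.e. by $\theta$ and the columns of $\beta^\top$, and $\mu=\max_y{\rm rank}\,(\theta,\beta^\top)$. The hypothesis holds if the first $m$ of the functions $\gamma$, $\hG(\gamma,\gamma)$, $\hG(\gamma,\hG(\gamma,\gamma)),\dots$ have independent gradients at one point.
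\end{corollary}

\subsubsection*{Some examples}
\begin{example}{\rm
Let $n=m+1$, $d\eta_j=dw_j+d\w w_j$ for $j\le m$, and $\theta=(0,\dots,0,\sqrt\kappa)^\top$ with $\kappa=2+\exp(-|y|^2)$. Every factor affects the Sharpe ratio and is correlated with its own stock, so counting factors gives $n$ funds. However, all functions in $\G$ are radial, and $\nabla s\not\equiv0$. Hence $\mu=2$.}
\end{example}

\begin{example}\label{Ex}{\rm
Let $n\ge2$, let the factors be $\eta_0,\dots,\eta_n$, and let $\theta=(\sqrt{2+\cos y_0},0,\dots,0)^\top$. With $b=\tanh y_1$ and $c=n+\sum_{j=2}^n\cos y_j$, let
\begin{gather*}
d\eta_0=b\,dt+d\w w_0,\qquad d\eta_1=(1+c^2)b\,dt+d\w w_0+c\,d\w w_1,\\
d\eta_j=dw_j+d\w w_j,\qquad j=2,\dots,n.
\end{gather*}
These are the filtering equations for an unknown drift $\pm1$ of $\eta_0$, where $c$ is the quality of an additional signal. The logarithmic investor and all investors with power utility hold only the log-optimal fund. Nevertheless, $\mu=n$. So power utilities, the usual test case, cannot be used to find the dimension of an incomplete market. Both claims are proved in Section \ref{SFin}.}
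\end{example}

\section{Proofs}
We write $\tau=T-t$, $\Gamma_*=\Gamma+\hG$, and $H_\M(t)={\rm span}\{\sigma(t)^\top\M_j(t)\}$.

\subsection{Reformulation in dual variables}
Let $z$ be the logarithm of marginal utility, and let $\p=\p/\p z$. Consider the equation
\begin{equation}\label{dual}
Lu+\tfrac12(\p^2-\p)u-D\p u=\frac{\hG(\p u,\p u)}{2(1+\p^2u-\p u)},\qquad u(T,z,y)=g(z).
\end{equation}
By (A2), the left hand side is uniformly parabolic in $(z,y)$. The right hand side is an analytic map from a neighborhood of zero in the parabolic H\"older space of order $3+\alpha$ to the space of order $1+\alpha$, with zero derivative at zero. We apply Schauder theory (Ladyzhenskaya {\em et al} (1968), Theorem IV.5.1) and the analytic implicit function theorem. For $g$ small in $C^{3+\alpha}(\R)$, they give a solution
\[
u=\sum_{p\ge1}\frac1{p!}u^{(p)}[g,\dots,g],
\]
where $u^{(p)}$ is symmetric and $p$-linear and the series converges in the space of order $3+\alpha$.

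For $q\in(i\R)^p$ and $\bar q=q_1+\dots+q_p$, translation invariance gives
\[
u^{(p)}[e^{q_1z},\dots,e^{q_pz}]=e^{\bar qz}u_q(t,y).
\]
The function $u_q$ solves a linear equation with the operator $L+\frac12(\bar q^2-\bar q)-\bar qD$. For $p=1$, the source is zero and the terminal value is one. For $p>1$, the terminal value is zero, and the source is a polynomial in $q$, in the functions of lower order, and in their $\hG$-products. In particular, the Taylor coefficients of $u_q$ at $\tau=0$ are polynomials in $q$. Let $\V$ be the set of real and imaginary parts of all $u_q$ such that each $q_j/i$ is a positive rational number.

\begin{lemma}\label{LV}
If (ii) holds, then $H_\M(t)$ contains $\theta(\eta(t))$ and $(\beta^\top\nabla u)(t,\eta(t))$ for all $u\in\V$, a.e.
\end{lemma}
{\it Proof.} Let $g$ be a small real trigonometric polynomial, let $V(\lambda)=-\log\lambda-1+g(\log\lambda)$, and let $U(x)=\inf_{\lambda>0}(V(\lambda)+\lambda x)$. The relative risk aversion of $U$ is $(1-g')/(1+g''-g')$, so (ii) applies to $U$. Define $\Lambda$ by
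\[
d\Lambda=\Lambda(-\theta^\top dw+\nu^\top d\w w),\qquad\nu=-\frac{\w\beta^\top\nabla\p u}{1+\p^2u-\p u},
\]
where $u$ is evaluated at $(t,\log\Lambda(t),\eta(t))$. The function $\nu$ is bounded and Lipschitz in $z$. Set $X=(1-\p u)/\Lambda$ and choose $\Lambda(0)$ so that $X(0)=X_0$. Differentiating (\ref{dual}) in $z$ shows that $\Lambda X=1-\p u$ is a bounded martingale. The It\^o formula then gives $X=\ww X(\cdot,\pi)$, where $\pi\in\Sigma$ and
\begin{equation}\label{opt}
\sigma^\top\pi=\Lambda^{-1}\bigl[(1+\p^2u-\p u)\theta-\beta^\top\nabla\p u\bigr].
\end{equation}

For any other admissible wealth $X'$, the process $\Lambda X'$ is a supermartingale. Since $U'(X(T))=\Lambda(T)$, we obtain
\[
\E U(X(T))-\E U(X'(T))\ge\E\bigl[V(\Lambda(T))+\Lambda(T)X'(T)-U(X'(T))\bigr].
\]
The bracket is non-negative, strictly convex in $X'(T)$, and zero at $X(T)$. Hence $\pi$ is optimal, and a maximizing sequence $\pi_j\in\Sigma_\M$ satisfies $\ww X(T,\pi_j)\to X(T)$ in probability. These variables are non-negative and have the same $\P_*$-mean, so they converge in $L^1(\P_*)$. The continuous martingales $\ww X(\cdot,\pi_j)-X$ therefore tend to zero uniformly in probability, and so do their quadratic variations. Thus (\ref{opt}) lies in $H_\M$ a.e.

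Taking $g=0$ gives $\theta\in H_\M$. Let $\Pi(t)$ be the orthogonal projection onto $H_\M(t)^\perp$. Then
\begin{equation}\label{proj}
\Pi(t)(\beta^\top\nabla\p u)(t,\log\Lambda(t),\eta(t))=0\quad\hbox{a.e.}
\end{equation}
We claim that, outside one null set, $\Pi\beta^\top\nabla\p u^{(p)}[g,\dots,g]=0$ at $(t,z,\eta(t))$ for all $z$ and all $g$ with rational frequencies. Suppose that this holds for all orders below $p$. Apply (\ref{proj}) to $g/j$, multiply by $j^p$, and let $j\to\infty$. The process $\Lambda$ converges in probability to the process $\Lambda_0$ that corresponds to $g=0$. We obtain the claim at $z=\log\Lambda_0(t)$, first for $g$ with rational coefficients and then, by continuity, for arbitrary coefficients. Translating $g$ gives it for all $z$.

By polarization, $\bar q\,\Pi\beta^\top\nabla u_q=0$, and $\bar q\ne0$ for the frequencies that define $\V$. $\Box$

\subsection{Some auxiliary lemmas}
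Let ${\cal B}$ be the set of complex valued functions of $y$ with the properties in (A1). Let $\Q$ be the smallest algebra of functions of $(\tau,y)\in[0,\infty)\times\R^m$ that contains ${\cal B}$, is closed under differentiation in $y$, and contains the solution of
\begin{equation}\label{lin}
\p_\tau u=Bu+F,\quad u|_{\tau=0}=u_0,\qquad B=A+b^\top\nabla+c,
\end{equation}
whenever $F\in\Q$ and $b_i,c,u_0\in{\cal B}$. Solutions are taken among functions whose derivatives are bounded on bounded time intervals. By induction, $\Q$ is closed under $\p_\tau$ and under conjugation. It contains $\G$ and $\V$.

\begin{lemma}\label{LQ}
If $u\in\Q$ is not identically zero, then its Taylor series at $\tau=0$ is non-zero on every open set of $y$, and $u\ne0$ a.e.
\end{lemma}
{\it Proof.} We use the classical expression of parabolic solutions through hyperbolic ones (see, e.g., Kannai (1977)). We show that every $u\in\Q$ has the form
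\begin{equation}\label{rep}
u(\tau,y)=\E\,\Phi(\sqrt\tau\zeta,\omega,y).
\end{equation}
Here $\zeta$ is a standard Gaussian vector, $\omega$ is an independent bounded random vector, and $\Phi(x,\omega,y)$ is real analytic. In addition, each $y$-derivative of $\Phi$ is $O(e^{C|x|})$ for some $C$, uniformly in $y$ and in bounded $\omega$.

This form is preserved by sums, by products (use independent copies), and by differentiation in $y$. Let ${\cal C}(x)v$ solve the wave equation $\p_x^2\Psi=2B\Psi$ with $\Psi|_{x=0}=v$ and $\p_x\Psi|_{x=0}=0$. Local energy estimates and finite speed of propagation give exponential bounds for its derivatives. Further, a solution of a linear symmetric hyperbolic system with analytic coefficients and analytic Cauchy data is analytic (Mizohata (1961)). Treating parameters as additional space variables, we see that ${\cal C}(x)v$ is jointly analytic in $x$, $y$, and any analytic parameters of $v$.

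Now $e^{\tau B}v=\E\,{\cal C}(\sqrt\tau\zeta_1)v$. If $F$ is represented by $\Phi$, then $\int_0^\tau e^{rB}F(\tau-r)dr$ is represented by
\[
x_0^2\,{\cal C}(\omega_1x_1)\bigl[\Phi(\omega_2x,\omega,\cdot)\bigr](y),
\]
where $\omega_1^2$ is uniform on $[0,1]$ and $\omega_2=(1-\omega_1^2)^{1/2}$. This proves (\ref{rep}).

Fix $y$, and let $\phi(r)$ be the mean of $\Phi(r\zeta/|\zeta|,\omega,y)$. The function $\phi$ is even and analytic on $\R$, and $u=\E\phi(\sqrt\tau|\zeta|)$. The Taylor coefficients of $u$ are non-zero multiples of the even ones of $\phi$. If they all vanish, then $\phi=0$ and $u(\cdot,y)=0$. So a non-zero $u$ has a non-zero Taylor coefficient. This coefficient is analytic in $y$, and hence non-zero for a.e. $y$. Finally, $u$ is analytic in $\tau>0$ by (\ref{rep}). $\Box$

\medskip
Let $\O$ be the ring of real analytic functions on a small coordinate box in $\R^m$, which we shrink when necessary, and let $\K$ be its field of fractions. We identify real elements of $\Q$ with their Taylor series in $\O[[\tau]]$. For a family ${\cal A}$ of series, let $d{\cal A}$ be the span over $\K((\tau))$ of their differentials in $(\tau,y)$. Applying Lemma \ref{LQ} to Jacobian minors gives the following for real families in $\Q$:
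\begin{equation}\label{tr}
d{\cal A}\subset d{\cal A}'\quad\Longrightarrow\quad{\rm span}\,\nabla{\cal A}(t,y)\subset{\rm span}\,\nabla{\cal A}'(t,y)\ \hbox{ for a.e. }(t,y).
\end{equation}

Note that $s=\kappa\tau+O(\tau^2)$. Suppose that the terminal values of $x^1,\dots,x^m\in\O[[\tau]]$ form a chart. Then every series can be written uniquely as $\sum_js^jF_j(x)$, and we call $(s,x)$ formal coordinates. Set $\vartheta_0=s\p_s$ and $\vartheta_a=\p/\p x^a$. Since $Ls=-1$ and $\nabla s=O(s)$, the chain rule gives
\begin{equation}\label{ops}
\begin{gathered}
D=\sum_aD^a\vartheta_a,\qquad\Gamma_*=\sum_{a,b}\Gamma_*^{ab}\vartheta_a\otimes\vartheta_b,\qquad\hG=\sum_{a,b}\hG^{ab}\vartheta_a\otimes\vartheta_b,\\
L=-\p_s+M,\qquad M=\sum_{a\ge1}(Lx^a)\vartheta_a+\tfrac12\sum_{a,b}\Gamma_*^{ab}\vartheta_a\vartheta_b-\tfrac12\Gamma_*^{00}\vartheta_0,
\end{gathered}
\end{equation}
with coefficients in $\O[[s]]$.

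Consider a splitting $x=(\varphi,\psi)$ with $\varphi=(x^1,\dots,x^r)$, and let $\RR$ be the ring of series independent of $\psi$. The coefficients in (\ref{ops}) with all indices in $\{0,\dots,r\}$ are called {\em tangential}. The splitting is {\em closed} if they belong to $\RR$. In that case $\RR$ is invariant under $L,D,\Gamma,\hG$. Since $L=-\p_s+M$, equations with the operator $L$ can be solved recursively in powers of $s$ within $\RR$, provided that their data are in $\RR$. Therefore
\begin{equation}\label{cl}
\G\cup\V\subset\RR\quad\hbox{for every closed splitting.}
\end{equation}

\begin{lemma}\label{LG}
There is a closed splitting with $\varphi^1,\dots,\varphi^r\in\G$. Moreover, $d\G=d\G_m$.
\end{lemma}
{\it Proof.} Take $\varphi^a\in\G$ whose terminal values have independent gradients, with $r$ maximal, and complete them to formal coordinates. Then all $g\in\G$ are independent of $\psi$ modulo $s$. Suppose that this holds modulo $s^j$, and write $g=\bar g+s^jF+O(s^{j+1})$ with $\bar g\in\RR$. The drifts and covariances of $s$ and $\varphi$ belong to $\G$, so $L\bar g$ is independent of $\psi$ modulo $s^j$. The same is true of $Lg=L\bar g-js^{j-1}F+O(s^j)$. Hence $F$ is independent of $\psi$. By induction $\G\subset\RR$, and the splitting is closed.

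Suppose that $d\G_{j+1}=d\G_j$. On some open set of $(t,y)$, all elements of $\G_{j+1}$ are then smooth functions of the elements of $\G_j$. By the chain rule, so are all elements of $\G$, and Lemma \ref{LQ} gives $d\G=d\G_j$. Since $1\le\dim d\G_j\le m+1$, this happens for some $j\le m$. $\Box$

\subsection{Sufficiency of the funds}
\begin{lemma}\label{LS}
There is a $\sigma$-algebra ${\cal Z}$ with the following property. For every $\pi\in\Sigma$, we have $\E\{\ww X(T,\pi)|{\cal Z}\}=\ww X(T,\bar\pi)$ for some $\bar\pi\in\Sigma$ such that $\sigma^\top\bar\pi\in H(t,\eta(t))$ a.e.
\end{lemma}
{\it Proof.} Take the splitting of Lemma \ref{LG} and let ${\cal A}=\Q\cap\RR$. This algebra is invariant under $L,D,\Gamma,\hG$. For $F\in{\cal A}$, it contains the solution of
\begin{equation}\label{green}
(L-D)u=-F,\qquad u(T,\cdot)=0.
\end{equation}
Let ${\cal H}$ be the ${\cal A}$-module generated by $\theta$ and $\beta^\top\nabla{\cal A}$, and let $\w{\cal H}$ be the one generated by $\w\beta^\top\nabla{\cal A}$. Scalar products within either module belong to $\kappa{\cal A}$. Since $\eta(t)$ has a density for $t>0$, (\ref{tr}) and Lemma \ref{LG} give $v(t,\eta(t))\in H(t,\eta(t))$ a.e. for $v\in{\cal H}$.

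Let ${\cal Y}$ be the space of processes
\[
Y(t)=\int_0^t\bigl(\kappa F\,dr+v^\top dw_*+\w v^\top d\w w\bigr),\qquad F\in{\cal A},\ v\in{\cal H},\ \w v\in\w{\cal H},
\]
with integrands evaluated at $(r,\eta(r))$. This space is closed under covariation. It contains $C(t)=\int_0^t\kappa\,dr$, and it contains $u(t,\eta(t))-u(0,\eta(0))$ for $u\in{\cal A}$. Let ${\cal E}_0=\R$, and let ${\cal E}_{j+1}$ be spanned by ${\cal E}_j$ and the processes $\int Z\,dY$ with $Z\in{\cal E}_j$, $Y\in{\cal Y}$. By the It\^o formula, ${\cal E}=\cup_j{\cal E}_j$ is an algebra.

Let ${\cal Z}$ be generated by the null sets and the variables $\int_0^TC^jdY$, $j\ge0$, $Y\in{\cal Y}$. They determine $C(T)$ and, by integration by parts, all moments of the continuous function $Y\circ C^{-1}$ on $[0,C(T)]$. So this function is ${\cal Z}$-measurable. Riemann sums in the clock $C$ show that $Z(T)$ is ${\cal Z}$-measurable for all $Z\in{\cal E}$. The generators of ${\cal Z}$ have Gaussian tails, so polynomials in them are dense in $L^2({\cal Z},\P_*)$. Hence this space is the closure of $\{Z(T):Z\in{\cal E}\}$.

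Let ${\cal S}$ and $\w{\cal S}$ be the closed spans of the variables $\int_0^TZv^\top dw_*$ and $\int_0^TZ\w v^\top d\w w$ respectively, with $Z\in{\cal E}$, $v\in{\cal H}$, $\w v\in\w{\cal H}$. We claim that
\begin{equation}\label{dec}
L^2({\cal Z},\P_*)=\R\oplus{\cal S}\oplus\w{\cal S}.
\end{equation}
It suffices to show that the right hand side contains $\int_0^TZ\kappa F\,dt$ for $Z\in{\cal E}_j$ and $F\in{\cal A}$. With $u$ from (\ref{green}), the It\^o formula shows that this integral equals
\[
Z(0)u(0,\eta(0))+\int_0^TZ\,\nabla u^\top(\beta\,dw_*+\w\beta\,d\w w)+\int_0^Tu\,dZ+\langle Z,u\rangle(T).
\]
The last two terms vanish if $j=0$. Otherwise they are sums of integrals $\int_0^TZ'dY'$ with $Z'\in{\cal E}_{j-1}$ and $Y'\in{\cal Y}$. Induction gives (\ref{dec}).

The variable $\ww X(T,\pi)-X_0$ is orthogonal to $\R\oplus\w{\cal S}$. Therefore $\E_*\{\ww X(T,\pi)|{\cal Z}\}$ belongs to $X_0+{\cal S}$. It is non-negative, so it is the terminal wealth of a strategy $\bar\pi$ of the required kind. Finally, $d\P_*/d\P=\exp(-\int_0^T\theta^\top dw_*+C(T)/2)$ is ${\cal Z}$-measurable, so $\E_*\{\cdot|{\cal Z}\}=\E\{\cdot|{\cal Z}\}$. $\Box$

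\subsection{Necessity of the funds}
The aim of this section is to prove that $d\G\subset d\V$. All calculations are with formal series.

\subsubsection*{Separation of the interactions}
Fix formal coordinates and a formal parameter $h$. In (\ref{dual}), replace $s$ by $h^2s$, $z$ by $hz$, and $u$ by $h^2u$. Then $W=\p(\p-h)u$ satisfies
\begin{equation}\label{W}
\bigl[-\p_s+\tfrac12\p(\p-h)-h\p D+h^2M\bigr]W=h^2\p(\p-h)\frac{\hG(a,a)}{2(1+W)},\quad a=(\p-h)^{-1}W.
\end{equation}
From now on, the coefficients in (\ref{ops}) are series in $h^2s$.

Let $q_1,\dots,q_p$ be indeterminates. For non-empty $I\subset\{1,\dots,p\}$, set
\[
q_I=\sum_{i\in I}q_i,\qquad\chi_I=\sum_{i,j\in I,\ i<j}q_iq_j,\qquad\varepsilon_I=\prod_{i\in I}\varepsilon_i,
\]
where the $\varepsilon_i$ commute and $\varepsilon_i^2=0$. We consider solutions $W=\sum_I\varepsilon_Ie^{q_Iz}W_I$, with $(q_I-h)^{-1}$ expanded in powers of $h$. Equation (\ref{W}) is a triangular system for the $W_I$. Its solution, as a power series in $(s,h)$, is determined by the values at $s=0$. The solution with $W|_{s=0}=\sum_i\varepsilon_ie^{q_iz}$ will be called {\em basic}. Up to non-zero factors independent of $(s,x)$, its components are the rescaled Taylor series of the functions $u_q$ with the frequencies $q_i/h$, $i\in I$.

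An {\em amplitude} is a power series in $h$ whose coefficients are polynomials in $s$ over $\O\otimes\R(q)$. Let $\rho_1,\dots,\rho_p$ be amplitudes independent of $s$. There is a unique solution such that
\[
W_{\{i\}}|_{s=0}=\rho_i,\qquad W_I=\exp\Bigl(\frac s2\sum_{i\in I}q_i^2\Bigr)\times\hbox{(an amplitude)}\quad\hbox{for all }I.
\]
Indeed, the operator in (\ref{W}) acts on the amplitude as $\chi_I-\p_s+O(h)$, and $\chi_I-\p_s$ is invertible on polynomials if $|I|\ge2$. Denote the component with $I=\{1,\dots,p\}$ by $W[\rho_1,\dots,\rho_p]$. It is multilinear in the $\rho_i$, and the only new factors in its denominators are the $q_I$ and $\chi_I$.

Define $\rho_{\{i\}}=1$, and define $\rho_I$ for $|I|\ge2$ recursively by
\begin{equation}\label{rho}
\rho_I=-\sum_{|{\cal P}|\ge2}W[\rho_J:J\in{\cal P}]\big|_{s=0}.
\end{equation}
The sum is over partitions ${\cal P}$ of $I$, and the argument $\rho_J$ carries the frequency $q_J$. The components of the basic solution are then
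\begin{equation}\label{sum}
W_I=\sum_{\cal P}W[\rho_J:J\in{\cal P}],
\end{equation}
where the one-block partition is now included. To see this, apply the preceding construction to all the $\rho_J$, with $\varepsilon_J$ and $q_J$ in place of $\varepsilon_i$ and $q_i$. The result solves (\ref{W}), and (\ref{rho}) gives it the required values at $s=0$.

The $\rho_I$ do not depend on the choice of formal coordinates, since a change of these coordinates preserves amplitudes and the restriction to $s=0$. By scaling, $\rho_I$ is homogeneous of degree zero in $(h,q)$.

Let $\FF_p$ be the field of real rational functions on the hyperplane $q_1+\dots+q_p=1$. A linear functional $\ell:\FF_p\to\R$, applied to each coefficient, gives a series $\ell(\rho_{\{1,\dots,p\}})\in\O[[h]]$. Let $\DD\subset\O((h))$ be the $h$-adic closure of the span over $\R((h))$ of all these series, for all $p$ and $\ell$. Let $\DD_+=\DD\cap\O[[h]]$, and let $\DD_0\subset\O$ be the space of values at $h=0$ of the elements of $\DD_+$. Note that $1\in\DD_+$.

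\begin{lemma}\label{LR}
If $\DD_0$ contains $r$ functions with independent gradients, then $\dim d\V\ge r+1$.
\end{lemma}
{\it Proof.} Let $\xi$ be a vector field in $(s,x)$, with coefficients in $\K[[s]]$, that annihilates $\V$. The Taylor coefficients of $u_q$ are polynomials in $q$, so $\xi u_q=0$ for indeterminate $q$. For $p=1$ we have $u_q=1-qs/2+O(q^2)$. Hence $\xi s=0$, that is, $\xi$ has no $\p_s$-component.

The rescaled field $\xi$ annihilates (\ref{sum}). Distinct partitions have distinct exponents $\sum_{J\in{\cal P}}q_J^2$, and distinct exponentials in $s$ are independent over the polynomials. So $\xi$ annihilates each term of (\ref{sum}). Take the one-block term and set $s=0$. We find that $\xi_0=\xi|_{s=0}$ annihilates $\rho_I$, and therefore $\DD_0$.

Thus the fields $\xi_0$ lie in a space of dimension $m-r$ over $\K$. Any subspace of $\K((s))^{m+1}$ has a basis in $\K[[s]]^{m+1}$ whose values at $s=0$ are independent. Hence the annihilator of $d\V$ has dimension at most $m-r$. $\Box$

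\medskip
For $p\ge3$, the quadratic form $\chi=\chi_{\{1,\dots,p\}}$ is irreducible. Call a functional on $\FF_p$ {\em polar} if it vanishes on all functions without a pole along $\chi=0$.

\begin{lemma}\label{LP}
If $p\ge3$, $\rho_1,\dots,\rho_p\in\DD$, and $\ell$ is polar, then
\[
\ell\bigl(W[\rho_1(h/q_1),\dots,\rho_p(h/q_p)]\big|_{s=0}\bigr)\in\DD .
\]
\end{lemma}
{\it Proof.} The expression is multilinear and continuous in the $\rho_i$. Multiplying $\rho_i$ by $h^j$ multiplies it by $h^j$ and replaces $\ell$ by the polar functional $\ell(q_i^{-j}\,\cdot)$. We may therefore assume that $\rho_i=\ell_i(\rho_{J_i})$, where the sets $J_i$ form a partition ${\cal P}_0$ of a set $I$.

On the hyperplane $q_I=1$, use as coordinates the block sums $q_{J_i}$ and the ratios $q_j/q_{J_i}$, $j\in J_i$. By homogeneity, the term of ${\cal P}_0$ in (\ref{rho}) has coefficients in $\O\otimes{\mathbb T}$, where
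\[
{\mathbb T}=\FF_p\otimes\FF_{|J_1|}\otimes\dots\otimes\FF_{|J_p|}\subset\FF_{|I|}.
\]
Applying $\ell\otimes\ell_1\otimes\dots\otimes\ell_p$ to this term gives the expression in the lemma.

Let $\chi_0=\sum_{i<j}q_{J_i}q_{J_j}$. All denominators in (\ref{rho}) are products of linear forms and of the analogous quadratic forms for partitions of subsets of $I$. The monomials of such a form determine the subset and the partition. Hence no other term of (\ref{rho}) has a pole along $\chi_0=0$.

If an element of ${\mathbb T}$ has no such pole, then it is annihilated by $\ell\otimes\ell_1\otimes\dots\otimes\ell_p$. Indeed, write it as $\sum a_jc_j$, where $a_j\in\FF_p$ and the $c_j$ are linearly independent functions of the ratios. Substituting generic values of the ratios shows that no $a_j$ has a pole along $\chi=0$. So our functional extends to a functional on $\FF_{|I|}$ that vanishes on all functions without a pole along $\chi_0=0$. Applying the extension to (\ref{rho}) proves the lemma. $\Box$

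\subsubsection*{The interactions produce a closed system of factors}
Choose positive $\varphi^1,\dots,\varphi^r\in\DD_0$ with independent gradients, with $r$ maximal. (Positivity can always be arranged by adding constants.) Complete them to a chart $(\varphi,\psi)$; then all functions in $\DD_0$ are independent of $\psi$. Extend this chart to formal coordinates by solving $Lx^a=0$.

\begin{lemma}\label{LK}
This splitting is closed.
\end{lemma}
{\it Proof.} Suppose that it is not. Let $k\ge0$ be the smallest integer such that $\psi$ enters the coefficient of $h^k$ in an element of $\DD_+$, or in a tangential coefficient of $hD$, $h^2\Gamma_*$, or $\hG$.

For a series $F$, let $F^0$ be its value at $h=0$. Let $F'$ be the derivative of its $h^k$-coefficient with respect to an arbitrary component of $\psi$. Define $D',\Gamma_*',M',\hG'$ in the same way from the tangential parts of $hD,h^2\Gamma_*,h^2M,\hG$. Since the coefficients are series in $h^2s$,
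\[
D'=s^l\sum_{a=0}^r\delta^a\vartheta_a\ \hbox{ if }k=2l+1,\qquad
\Gamma_*'=s^l\sum_{a,b=0}^r\alpha^{ab}\vartheta_a\otimes\vartheta_b\ \hbox{ if }k=2l+2,
\]
where $l\ge0$, and these operators are zero otherwise. Also, $\hG'=0$ for odd $k$, and $M'$ is determined by $\Gamma_*'$ because $Lx^a=0$. We will show that $\rho'=0$ for all $\rho\in\DD_+$ and that $D'=\Gamma_*'=\hG'=0$. This contradicts the choice of $k$.

\medskip
{\it Step 1: a test.} Take $p\ge4$ and $\rho_1,\dots,\rho_p\in\DD_+$ with $f_i=\rho_i^0>0$ and $\rho_{p-1}=\rho_p=1$. We work on the hyperplane $\sum q_i=1$ and write $Q_j=\sum_iq_i^j$, so that $Q_2=1-2\chi$. Define amplitudes $S_i$, $S=\sum_iS_i$, and $b$ by
\begin{gather*}
W[\rho_i(h/q_i)]=e^{S_i},\\
W[\rho_1(h/q_1),\dots,\rho_p(h/q_p)]=(-1)^p(p-2)!\,h^2(1-h)\,b\,e^S .
\end{gather*}
Substitution in (\ref{W}) gives
\begin{gather}
\p_sS_i=\tfrac12q_i(q_i-h)-hq_iDS_i+h^2MS_i+\tfrac12h^2\Gamma_*(S_i,S_i),\label{Si}\\
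(\chi-\p_s)b+Kb=G,\nonumber
\end{gather}
where
\begin{align*}
Kb&=h^2Mb-hDb+h^2\Gamma_*(S,b)+b\sum_{i<j}\bigl[h^2\Gamma_*(S_i,S_j)-hq_iDS_j-hq_jDS_i\bigr],\\
G&=\sum_{i<j}\frac{\hG(S_i,S_j)}{(q_i-h)(q_j-h)}+h^2G_1 .
\end{align*}
The term $G_1$ is built by products and by $\hG$ from the $S_i$ and the analogues of $b$ for proper subsets of the indices. By induction on $p$ and on the power of $h$, all these series are independent of $\psi$ modulo $h^k$. In particular, $G_1$ does not contribute to $G'$.

At order zero, $S_i^0=sq_i^2/2+\log f_i$ and $b^0=(\chi-\p_s)^{-1}G^0$, where
\begin{equation}\label{G0}
G^0=\sum_{i<j}\frac{\gamma_{ij}}{q_iq_j}+\frac s2\sum_i\gamma_i\Bigl(\frac1{q_i}-1\Bigr)+\frac{\gamma s^2\chi}4 .
\end{equation}
Here $\gamma_{ij}=\hG^0(\log f_i,\log f_j)$, $s\gamma_i=\hG^0(s,\log f_i)$, and $s^2\gamma=\hG^0(s,s)$, so that $\gamma$ is the function in Corollary \ref{C2}. The value of $(\chi-\p_s)^{-1}s^j$ at $s=0$ is $j!\chi^{-j-1}$. Hence $b^0|_{s=0}$ contains only the monomials
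\begin{equation}\label{exc}
\frac1{q_iq_j\chi},\qquad\frac1{q_i\chi^2},\qquad\frac1{\chi^2}.
\end{equation}

At order $k$, equation (\ref{Si}) gives
\begin{equation}\label{Sp}
\p_sS_i'=-q_iD'S_i^0+M'S_i^0+\tfrac12\Gamma_*'(S_i^0,S_i^0),\qquad S_i'|_{s=0}=q_i^{-k}\rho_i'/f_i .
\end{equation}
Let $T_i$ be the $h^k$-coefficient of $S_i$ minus its value at a fixed $\psi$, so that $\p_\psi T_i=S_i'$. Then
\begin{align}
G'&=\sum_{i<j}\frac{\hG'(S_i^0,S_j^0)+\p_\psi[\hG^0(T_i,S_j^0)+\hG^0(S_i^0,T_j)]}{q_iq_j},\label{Gp}\\
K'b^0&=M'b^0-D'b^0+\Gamma_*'(S^0,b^0)+b^0\bigl[\tfrac12\Gamma_*'(S^0,S^0)-D'S^0\bigr]\nonumber\\
&\qquad-b^0\sum_i\bigl[\tfrac12\Gamma_*'(S_i^0,S_i^0)-q_iD'S_i^0\bigr].\label{Kp}
\end{align}
We will use the quantity
\begin{equation}\label{Th}
\Theta=\frac{(be^S|_{s=0})'}{f_1\cdots f_p}
=\Bigl[(\chi-\p_s)^{-1}(G'-K'b^0)+b^0\sum_iq_i^{-k}\frac{\rho_i'}{f_i}\Bigr]_{s=0}.
\end{equation}
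If $\rho_i=1$, then $S_i^0$ and $T_i$ are polynomials divisible by $q_i$. So $\Theta$ is a symmetric polynomial in $q_{p-1},q_p$. It is therefore a Laurent polynomial in the independent variables $q_1,\dots,q_{p-2},\chi$. We claim the following.

\begin{quote}
$(*)$ A monomial with a negative power of $\chi$ can occur in $\Theta$ only if $k\ge1$ and it is one of the monomials (\ref{exc}).
\end{quote}

Indeed, such monomials are linearly independent modulo the functions without a pole along $\chi=0$. The coefficient of each of them is thus given by a polar functional $\ell$. By Lemma \ref{LP}, $\rho=\ell(be^S|_{s=0})\in\DD_+$. If $k=0$, then $\rho'=0$ because $\rho^0\in\DD_0$. If $k\ge1$ and the monomial is not in (\ref{exc}), then $\rho^0=0$, so $\rho/h\in\DD_+$. The $h^{k-1}$-coefficient of $\rho/h$ is independent of $\psi$ by the choice of $k$, and again $\rho'=0$. This proves $(*)$.

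\medskip
{\it Step 2: if $k\ge1$ and $r\ge1$, then $\rho'=0$ on $\DD_+$ and $D'=\Gamma_*'=0$.} Take $p=6$ and $\rho_1=\rho_2$ with $f_1=f_2=\varphi^1$. By (A2), $\gamma_{12}\not\equiv0$.

The first term in (\ref{Th}) has no monomials with negative powers of three different $q_i$. Consider the monomial $(q_1q_2q_3^k\chi)^{-1}$. For $\rho_3=\rho_1$, its coefficient is a positive multiple of $\gamma_{12}\rho_1'/f_1$, so $\rho_1'=0$ by $(*)$. For arbitrary $\rho_3$, the coefficient is then $\gamma_{12}\rho_3'/f_3$. Hence $\rho'=0$ for all $\rho\in\DD_+$.

By (\ref{Sp}), all $T_i$ are now polynomials in $q_i$. So the coefficient of $(q_1q_2)^{-1}$ in $\Theta$ is found by multiplying by $q_1q_2$ and setting $q_1=q_2=0$. This replaces $b^0$ by $\gamma_{12}/\chi$. It replaces $G'$ by an expression independent of $q_3,q_4,\rho_3,\rho_4$. Further, $S^0=s(1-2\chi)/2+\sum\log f_i$ does not contain $q_3$. Thus $q_3$ enters only through the last sum in (\ref{Kp}), in the terms
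\begin{align*}
&\frac{\gamma_{12}s^l}{\chi}\Bigl[\frac s2\delta^0Q_3+q_3\sum_{a\ge1}\delta^a\vartheta_a\log f_3\Bigr]&&\hbox{if }k=2l+1,\\
-&\frac{\gamma_{12}s^l}{\chi}\Bigl[\frac{s^2}8\alpha^{00}Q_4+\frac s2q_3^2\sum_{a\ge1}\alpha^{0a}\vartheta_a\log f_3\Bigr]&&\hbox{if }k=2l+2.
\end{align*}
For $q_1=q_2=q_4=\chi=0$, Newton's identities give $Q_3=1+3(q_3^3-q_3^2)$ and $Q_4=1+4(q_3^3-q_3^2)$. By $(*)$, the monomials with $q_3^3$ give $\delta^0=0$ or $\alpha^{00}=0$ respectively. Then, with $f_3=\varphi^a$, the monomials with $q_3$ and $q_3^2$ give $\delta^a=0$ or $\alpha^{0a}=0$.

For $k=2l+2$, the coefficient of $(q_1q_2\chi^{l+2})^{-1}$ in $\Theta$ is now
\[
-l!\,\gamma_{12}\sum_{a,b\ge1}\alpha^{ab}\,\vartheta_a\log f_3\ \vartheta_b\log f_4
\]
plus terms each of which is independent of $\rho_3$ or of $\rho_4$. It vanishes by $(*)$. Take its alternating sum over the four choices $f_3\in\{1,\varphi^a\}$, $f_4\in\{1,\varphi^b\}$. This gives $\alpha^{ab}=0$.

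\medskip
{\it Step 3: the same holds if $k\ge1$ and $r=0$.} Here $\DD_0=\R$. Subtracting constants and dividing by $h$ repeatedly shows that $\DD_+=\R[[h]]$, so $\rho'=0$. If $\kappa$ is constant, then $\nabla s=0$ and all tangential coefficients vanish. Otherwise $\gamma\not\equiv0$ by (A2). Take $p=4$ and all $\rho_i=1$. Then
\[
b^0=\gamma\Bigl(\frac{s^2}4+\frac s{2\chi}+\frac1{2\chi^2}\Bigr).
\]
The polynomials $1,Q_3,Q_4$ in $q_1,q_2$ are linearly independent at $\chi=0$, because the first four power sums of four complex numbers can be prescribed arbitrarily. Below, $C_j$ denotes a function of $x$ and $c_j$ a positive number.

Let $k=2l+2$. By (\ref{Sp}), $T_i$ is $s^{l+3}q_i^4$ times a function of $x$ that does not depend on $i$. So (\ref{Gp}) gives $G'=C_1s^{l+4}(Q_3-Q_4)+C_2s^{l+3}\chi$. The only term of $K'b^0$ that contains $q_1,q_2$ is $-b^0\alpha^{00}s^{l+2}Q_4/8$. Therefore
\[
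\Theta=\chi^{-l-5}\bigl[C_3(Q_3-Q_4)+c_1\gamma\alpha^{00}Q_4\bigr]+\hbox{(terms without $q_1,q_2$)}.
\]
By $(*)$, $C_3=0$ and $\alpha^{00}=0$.

Let $k=2l+1$. Now $T_i$ is $s^{l+2}q_i^3$ times a function of $x$, and
\[
G'=C_4s^{l+3}(Q_2-Q_3),\qquad K'b^0=-\delta^0s^{l+1}\bigl[\p_sb^0+\tfrac12b^0(Q_2-Q_3)\bigr].
\]
Therefore $\Theta=C_5\chi^{-l-4}(Q_2-Q_3)+c_2\gamma\delta^0\chi^{-l-3}$. By $(*)$, first $C_5=0$ and then $\delta^0=0$.

\medskip
{\it Step 4: $\hG'=0$.} We may assume that $k=2j$, $j\ge0$. We have $\rho'=0$ on $\DD_+$ and $D'=\Gamma_*'=0$; for $k=0$ this is immediate. Hence $T_i=0$ and $K'=0$. By (\ref{Gp}), $G'$ is $s^j$ times the expression (\ref{G0}), with $\gamma_{12},\gamma_1,\gamma,\dots$ replaced by the corresponding values $\bar\gamma_{12},\bar\gamma_1,\bar\gamma,\dots$ of the form $s^{-j}\hG'$.

Take $p=4$. The monomials $(q_1q_2\chi^{j+1})^{-1}$ and $(q_1\chi^{j+2})^{-1}$ have the coefficients $j!\bar\gamma_{12}$ and $(j+1)!\bar\gamma_1/2$ in $\Theta$. If all $\rho_i=1$, then $\Theta=(j+2)!\bar\gamma\chi^{-j-2}/4$. All three monomials are excluded by $(*)$, both for $j=0$ and for $j\ge1$. Letting $f_1,f_2$ range over the $\varphi^a$, we obtain $\hG'=0$. $\Box$

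\subsection{The proof of Theorem \ref{ThM}}\label{SFin}
For the splitting of Lemma \ref{LK}, inclusion (\ref{cl}) gives $\G\cup\V\subset\RR$. We have $\dim d\RR=r+1$, while $\dim d\V\ge r+1$ by Lemma \ref{LR}. Hence
\[
d\G\subset d\RR=d\V .
\]
Since $\eta(t)$ has a density, (\ref{tr}) and Lemma \ref{LV} show that (ii) implies (iii). By Lemma \ref{LS}, (iii) implies (iv). By Jensen's inequality, (iv) implies (i), and (i) contains (ii).

The minors of the matrix with the columns $\theta$ and $\beta^\top\nabla g$, $g\in\G_m$, belong to $\Q$. As functions of $(\tau,y)$, they do not depend on $T$, $X_0$, or $\eta(0)$. By Lemma \ref{LQ}, each of them vanishes identically or is non-zero a.e. So the rank is maximal a.e., and a fixed set of columns is a basis of $H$ a.e. Since $\theta\ne0$, this set can be chosen to include $\theta$. The remaining statements follow from (iii). $\Box$

\subsubsection*{Proofs for the corollaries and for Example \ref{Ex}}
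Corollary \ref{C1} holds because $(Dg)\theta$ is the orthogonal projection of $\beta^\top\nabla g$ on $\theta$. In Corollary \ref{C2}, a minor of order $m$ is non-zero at $\tau=0$, so the gradients of $\G$ span $\R^m$ a.e. The same is true for $\G_m$ by Lemma \ref{LG}. For the last statement, note that $L^2\hG(s,s)$ has the terminal value $2\gamma$, and that $\hG$ does not involve $\p_t$.

Example \ref{Ex} satisfies (A1)--(A2). Let $U(x)=x^\lambda/\lambda$ with $\lambda<1$, $\lambda\ne0$. Let $F_\pm(t,y_0)$ solve
\[
\p_tF_\pm+\tfrac12\p_{y_0}^2F_\pm\pm\p_{y_0}F_\pm+\frac{\lambda\kappa}{2(1-\lambda)}F_\pm=0,\qquad F_\pm(T,\cdot)=1,
\]
and set $F=\frac12(1+b)F_++\frac12(1-b)F_-$. Using $Ab=0$, one checks that
\[
\p_tF+AF+\frac{\lambda\kappa}{2(1-\lambda)}F=0,\qquad\beta^\top\nabla F=0.
\]
Hence $U(x)F(t,y)$ solves the Bellman equation. As $F$ is smooth, bounded, and bounded away from zero, the usual verification argument shows that $\sigma^\top\pi=\ww X\theta/(1-\lambda)$ is optimal. The logarithmic case is (\ref{opt}) with $u=0$.

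It remains to show that $\mu=n$. Take the splitting of Lemma \ref{LG}, and let $\RR_0$ be the set of terminal values of the elements of $\RR$. It contains $\gamma$, which is a non-constant function of $y_0$, so it contains $y_0$. The formal solution $\Phi=y_0+\tau b+O(\tau^2)$ of $L\Phi=0$ therefore belongs to $\RR$. The terminal value of $L\hG(\Phi,\Phi)$, multiplied by $\kappa$, is
\[
-2(1-b^2)\kappa^{-1}+b\,\p_{y_0}\kappa^{-1}+\tfrac12\p_{y_0}^2\kappa^{-1}.
\]
This is a function of $(y_0,y_1)$ that depends on $y_1$, so $y_1\in\RR_0$. Next, $\kappa\hG(y_1,y_1)=1+c^2$. Hence $P_1\in\RR_0$, where $P_j=\sum_{i=2}^n\cos^jy_i$. Since $\kappa\hG(P_1,P_j)=j(P_{j-1}-P_{j+1})$, all $P_j$ belong to $\RR_0$.

The functions $y_0,y_1,P_1,\dots,P_{n-1}$ have independent gradients a.e., so $r=m$ and Corollary \ref{C2} applies. The vector $\theta$ and the columns of $\beta^\top$ span $\R^n$, and therefore $\mu=n$. $\Box$

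\section{Conclusion}
For markets that satisfy (A1)--(A2), there is a smallest space of portfolios that serves all risk averse investors, and it is computed from the value function of the logarithmic investor. This identifies the markets of this class in which the classical Mutual Fund Theorem holds. The dimension can be far below the number of factors, and far above the number of funds used by investors with power utility.

The assumptions enter the proof in specific places. Analyticity and time independence allow us to pass from the terminal time to the whole time interval. Non-degeneracy of $\w\beta$ makes the dual equation uniformly parabolic and the interactions in Lemma \ref{LK} non-zero. Models with some perfectly hedgeable factors, or with unbounded, time dependent, or merely smooth coefficients, are not covered by the theorem.

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
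\item Armstrong, J. (2018). Classifying financial markets up to isomorphism. arXiv:1810.03546.
\item Cass, D., and Stiglitz, J.E. (1970). The structure of investor preferences and asset returns, and separability in portfolio allocation. {\em Journal of Economic Theory} {\bf 2}, 122--160.
\item Dokuchaev, N. (2011). The structure of optimal portfolio strategies for continuous time markets. arXiv:1105.1488 (revised 2014).
\item Dokuchaev, N. (2014). Mutual Fund Theorem for continuous time markets with random coefficients. {\em Theory and Decision} {\bf 76}, 179--199.
\item Dokuchaev, N., and Haussmann, U. (2001). Optimal portfolio selection and compression in an incomplete market. {\em Quantitative Finance} {\bf 1}, 336--345.
\item Fama, E.F. (1998). Determining the number of priced state variables in the ICAPM. {\em Journal of Financial and Quantitative Analysis} {\bf 33}, 217--231.
\item He, H., and Pearson, N.D. (1991). Consumption and portfolio policies with incomplete markets and short-sale constraints: the infinite dimensional case. {\em Journal of Economic Theory} {\bf 54}, 259--304.
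\item Hermann, R., and Krener, A.J. (1977). Nonlinear controllability and observability. {\em IEEE Transactions on Automatic Control} {\bf 22}, 728--740.
\item Kannai, Y. (1977). Off diagonal short time asymptotics for fundamental solutions of diffusion equations. {\em Communications in Partial Differential Equations} {\bf 2}, 781--830.
\item Khanna, A., and Kulldorff, M. (1999). A generalization of the mutual fund theorem. {\em Finance and Stochastics} {\bf 3}, 167--185.
\item Kogan, L., and Uppal, R. (2001). Risk aversion and optimal portfolio policies in partial and general equilibrium economies. NBER Working Paper 8609.
\item Kurylev, Y., Lassas, M., and Uhlmann, G. (2018). Inverse problems for Lorentzian manifolds and non-linear hyperbolic equations. {\em Inventiones Mathematicae} {\bf 212}, 781--857.
\item Ladyzhenskaya, O.A., Solonnikov, V.A., and Ural'tseva, N.N. (1968). {\em Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society, Providence.
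\item Merton, R.C. (1971). Optimum consumption and portfolio rules in a continuous-time model. {\em Journal of Economic Theory} {\bf 3}, 373--413.
\item Merton, R.C. (1973). An intertemporal capital asset pricing model. {\em Econometrica} {\bf 41}, 867--887.
\item Mizohata, S. (1961). Analyticity of solutions of hyperbolic systems with analytic coefficients. {\em Communications on Pure and Applied Mathematics} {\bf 14}, 547--559.
\item Nielsen, L.T., and Vassalou, M. (2006). The instantaneous capital market line. {\em Economic Theory} {\bf 28}, 651--664.
\item Ross, S.A. (1978). Mutual fund separation in financial theory: the separating distributions. {\em Journal of Economic Theory} {\bf 17}, 254--286.
\item Schachermayer, W., S\^{\i}rbu, M., and Taflin, E. (2009). In which financial markets do mutual fund theorems hold true? {\em Finance and Stochastics} {\bf 13}, 49--77.
\end{list}

\end{document}
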